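# On the Bias and Variance of the Unified Difference-Based Estimator: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Tong and Zhu (2017) estimate the error variance in nonparametric regression by regressing higher-order difference estimators on the squared lag. We give a short, self-contained proof of their bias bounds, efficiency result and optimal bandwidth. The setting is an equally spaced design, i.i.d. errors with finite fourth moment, a fixed difference sequence, and a bandwidth $m\to\infty$ with $m/n\to0$. We split off the variance of the average squared error exactly, after which each second-order term is a Riemann sum needed only to leading order. One argument covers all difference sequences and gives the second-order constants in closed form. The variance expansion requires only a Lipschitz mean function. The higher-order bias bounds require more smoothness, and efficiency in mean squared error restricts the growth of $m$.

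*Key words and phrases:* Bandwidth, difference sequence, equivalent kernel, quadratic form, residual variance.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n,$$

where $g$ is an unknown function on $[0,1]$ and the errors are i.i.d. with mean zero and variance $\sigma^2$. If $g$ were known, one could estimate $\sigma^2$ by $\tilde\sigma^2=n^{-1}\sum_i\varepsilon_i^2$. Its mean squared error (MSE) is $v/n$, where $v=\operatorname{var}(\varepsilon^2)$. Hall and Marron (1990) attained this benchmark asymptotically with the residuals from a kernel fit.

Differencing avoids the fit altogether. A *difference sequence* of order $r$ is a vector $(d_0,\ldots,d_r)$ such that

$$\sum_{j=0}^r d_j=0,\qquad \sum_{j=0}^r d_j^2=1,\qquad d_0d_r\ne0. \tag{1}$$

Rice (1984), Gasser, Sroka and Jennen-Steinmetz (1986) and Hall, Kay and Titterington (1990) averaged the squares of the contrasts $\sum_jd_jY_{i+j}$. The asymptotic variance of such an average depends on the sequence through

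$$c_p=\sum_{j=0}^{r-p}d_jd_{j+p},\qquad p=1,\ldots,r.$$

It is smallest for the *optimal sequence*, which has $c_p=-1/(2r)$, but even then it exceeds $v/n$. The *ordinary sequence*, $d_j\propto(-1)^j\binom rj$, instead reduces the bias by annihilating polynomials of degree below $r$. Dette, Munk and Wagner (1998) compared the two choices.

Müller and Stadtmüller (1999) and Tong and Wang (2005) combined first-order differences at many lags by regression, which recovers the benchmark (see Tong, Ma and Wang, 2013). Dai, Tong and Zhu (2017), hereafter DTZ, extended the Tong–Wang estimator to arbitrary difference sequences. Their main result concerns this *unified estimator* with $m$ lags and has three parts.

- The bias is $O(m^3/n^3)$ for the optimal sequence and $O(m^{2r}/n^{2r})$ for the ordinary sequence, when $g$ is smooth.
- The variance is $v/n+o(1/n)$ for every sequence, so a suitable $m$ gives the benchmark MSE.
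- The second-order terms lead to an optimal $m$ of order $n^{1/2}$, with explicit constants reported for $r=1,2$.

The purpose of this paper is to prove all three parts by a short argument. It simplifies the usual trace calculation in three ways: (i) the regression weights are needed only to leading order; (ii) the variance calculation uses no Taylor expansion of $g$; and (iii) two elementary integrals give the constants for all orders $r$.

DTZ place their formal statements and proofs in an online supplement (Theorems S2–S4), which we were unable to consult. We therefore prove the conclusions as reported in Sections 2.1, 3.1 and 4.1 of their article, and spell out our own regularity conditions. Our comparison of proofs is with the calculations printed in Tong, Ma and Wang (2013).

Section 2 describes the method and states the theorem. Section 3 treats efficiency and the bandwidth, Section 4 compares the argument with earlier work, and Section 5 concludes. The Appendix contains the complete proofs.

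## 2. BIAS AND VARIANCE OF THE UNIFIED ESTIMATOR

### 2.1 Methodology

Fix a sequence satisfying (1). For $m\ge2$ with $rm<n$, and for $k=1,\ldots,m$, let

$$s_k=\frac1{n-rk}\sum_{i=1}^{n-rk}\Bigl(\sum_{j=0}^rd_jY_{i+jk}\Bigr)^2,\qquad w_k=\frac{n-rk}{N},\qquad N=\sum_{k=1}^m(n-rk).$$

The unified estimator, formula (10) of DTZ, is the intercept in the regression of $s_k$ on $k^2/n^2$ with weights $w_k$. Writing $\mu_s=\sum_kw_k(k/m)^s$, it is

$$\hat\sigma^2=\sum_{k=1}^mb_kw_ks_k,\qquad b_k=\frac{\mu_4-\mu_2(k/m)^2}{\mu_4-\mu_2^2}. \tag{2}$$

Directly from (2),

$$\sum_kb_kw_k=1,\qquad\sum_kb_kw_kk^2=0. \tag{3}$$

Let $z_{tk}\in\mathbb R^n$ have the entry $d_j$ in position $t+jk$, for $0\le j\le r$, and zeros elsewhere. Then

$$\hat\sigma^2=Y^TDY,\qquad D=\frac1N\sum_{k=1}^mb_k\sum_{t=1}^{n-rk}z_{tk}z_{tk}^T. \tag{4}$$

By (1) and (3), $\operatorname{tr}D=1$ and $D\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. These two facts alone produce the term $v/n$. Below, $\mathbf g=(g(x_1),\ldots,g(x_n))^T$.

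**Lemma 1.** *Let $E\varepsilon^4<\infty$, and let $D$ be any symmetric matrix with $\operatorname{tr}D=1$ and $D\mathbf 1=0$. Put $a_i=D_{ii}-1/n$ and $f=D\mathbf g$. Then $\operatorname{cov}(Y^TDY,\tilde\sigma^2)=v/n$ and*

$$\operatorname{var}(Y^TDY)=\frac vn+4\sigma^4\sum_{i<j}D_{ij}^2+v\|a\|^2+4\bigl\{\sigma^2\|f\|^2+E(\varepsilon^3)\,a^Tf\bigr\}. \tag{5}$$

From now on $m\to\infty$ and $m/n\to0$, so that

$$\delta=\frac1m+\frac mn\to0.$$

Implied constants may depend on the difference sequence, on $g$ and on the error distribution. They do not depend on $n$, $m$ or any running index.

Since $v/n$ appears exactly in (5), we need only the leading order of the other terms. For this it suffices to replace the weights by their limit. Define

$$K(u)=\frac{9-15u^2}{4},\qquad T(u)=\int_u^1K(x)\,dx=1-\frac{9u}4+\frac{5u^3}4\qquad(0\le u\le1),$$

and set both functions to zero for $u>1$.

**Lemma 2.** *We have $N=nm\{1+O(\delta)\}$. Uniformly in $1\le k\le m$ and $u\ge0$,*

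$$b_k=K(k/m)+O(\delta),\qquad\sum_{mu\le k\le m}b_k=m\{T(u)+O(\delta)\}.$$

The two sums of squares in (5) then reduce to the following sums.

**Lemma 3.** *For fixed positive integers $L$ and $p\le q$,*

$$\sum_{\ell\ge1,\ L\mid\ell}K\Bigl(\frac\ell{pm}\Bigr)K\Bigl(\frac\ell{qm}\Bigr)=\frac{9pm}{4L}+O(1),$$

$$\sum_{\ell\ge1}T\Bigl(\frac\ell{pm}\Bigr)T\Bigl(\frac\ell{qm}\Bigr)=\frac{3pm}{112}\Bigl(7-\frac{p^3}{q^3}\Bigr)+O(1).$$

### 2.2 Main Result

Write $p\wedge q$ and $p\vee q$ for the minimum and the maximum, and define

$$A_1=9\sum_{p,q=1}^rc_pc_q\,\frac{p\wedge q}{\operatorname{lcm}(p,q)}, \tag{6}$$

$$A_2=\frac3{112}\sum_{p,q=1}^r\bigl(d_p^2d_q^2+d_{r-p}^2d_{r-q}^2\bigr)(p\wedge q)\Bigl\{7-\Bigl(\frac{p\wedge q}{p\vee q}\Bigr)^3\Bigr\}. \tag{7}$$

**Theorem 1.** *Fix any difference sequence of order $r\ge1$. Let $x_i=i/n$, $m\to\infty$ and $m/n\to0$.*

*(i) If $g'$ is Lipschitz, then $\operatorname{bias}(\hat\sigma^2)=O(m^3/n^3)$. The bias is zero if $g$ is linear.*

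*(ii) Let $\nu\ge1$ be an integer. If $\sum_jj^sd_j=0$ for $s=0,\ldots,\nu-1$ and $g^{(\nu-1)}$ is Lipschitz, then $\operatorname{bias}(\hat\sigma^2)=O(m^{2\nu}/n^{2\nu})$. For such a sequence, the bias is zero if $g$ is a polynomial of degree below $\nu$.*

*(iii) If $g$ is Lipschitz and $E\varepsilon^4<\infty$, then*

$$\operatorname{var}(\hat\sigma^2)=\frac vn+\frac{A_1\sigma^4}{nm}+\frac{A_2v\,m}{n^2}+O\Bigl(\frac1{nm^2}+\frac{m^2}{n^3}\Bigr). \tag{8}$$

*Both $A_1$ and $A_2$ are positive.*

Part (i) applies in particular to the optimal sequence when $g''$ is bounded. Part (ii) with $\nu=r$ gives the bound $O(m^{2r}/n^{2r})$ for the ordinary sequence when $g^{(r)}$ is bounded. Every sequence admits $\nu=1$, and the optimal-$k$ sequences of Dai, Tong and Tong (2022) admit $\nu=k+1$.

## 3. BANDWIDTH SELECTION

### 3.1 Bias-Variance Tradeoff

Both second-order terms in (8) are $o(1/n)$. The estimator is therefore efficient whenever its bias is $o(n^{-1/2})$.

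**Corollary 1.** *Assume the conditions of Theorem 1(iii). Suppose also that either part (i) applies and $m=o(n^{5/6})$, or part (ii) applies and $m=o(n^{1-1/(4\nu)})$. Then*

$$\operatorname{MSE}(\hat\sigma^2)=\frac vn+o\Bigl(\frac1n\Bigr)\qquad\text{and}\qquad\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}N(0,v).$$

The term with $A_1$ in (8) comes from products of distinct errors and decreases with $m$. The term with $A_2$ comes from the unequal weighting of observations near the endpoints and increases with $m$. Their balance determines the bandwidth.

**Corollary 2.** *Assume the conditions of Theorem 1(iii) and $v>0$. Put*

$$m_{\rm opt}=\Bigl(\frac{A_1\sigma^4}{A_2v}\Bigr)^{1/2}n^{1/2},\qquad C=(A_1A_2\sigma^4v)^{1/2}.$$

*Then $n^{3/2}\{\operatorname{MSE}(\hat\sigma^2)-v/n\}$ has lower limit at least $2C$, and it converges to $2C$ if and only if $m/m_{\rm opt}\to1$. For normal errors, $m_{\rm opt}=\{A_1/(2A_2)\}^{1/2}n^{1/2}$.*

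### 3.2 First- and Second-Order Sequences

For $r=1$ we have $c_1=-1/2$ and $d_0^2=d_1^2=1/2$. Hence $A_1=9/4$ and $A_2=9/112$, and $m_{\rm opt}=\sqrt{14}\,n^{1/2}$ for normal errors.

For $r=2$, the constraints (1) give $c_1=-d_1^2$ and $c_2=d_1^2-1/2$. It follows that $\sum_jd_j^4=d_1^4+(1-d_1^2)^2-2c_2^2=1/2$. Thus

$$A_1=9(c_1^2+c_1c_2+c_2^2)=\frac94+9d_1^2\Bigl(d_1^2-\frac12\Bigr),$$

$$A_2=\frac3{112}\Bigl\{12\sum_jd_j^4+\frac{55}4d_1^2(1-d_1^2)\Bigr\}=\frac9{56}+\frac{165}{448}d_1^2(1-d_1^2).$$

These are exactly the constants in Section 4.1 of DTZ.

## 4. COMPARISON WITH EARLIER ARGUMENTS

The established approach inserts the matrix of the estimator into the MSE formula of Dette, Munk and Wagner (1998) and expands each trace separately. The leading and second-order terms are then mixed, so the expansions must go beyond leading order. For the Müller–Stadtmüller estimator, Appendix D of Tong, Ma and Wang (2013) expands one trace to two terms and another to three before dividing by a third. It also expands $g$ separately on interior and boundary rows. For the case $r=1$ of (2), their Lemma 2 collects five estimates from Tong and Wang (2005), including the correction $-5m^2/(16n)$ to $\sum_kb_k$.

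In (5), the centered diagonal $a$ is unaffected by a constant shared by all diagonal entries. Hence $\sum_kb_k$ never has to be evaluated, and nothing cancels after an approximation has been made. The zero row sums then dispose of $g$ in a few lines.

The shorter argument also gives more. For $r=1$, Theorem 2 of Tong, Ma and Wang (2013) proves asymptotic normality under a bounded $g''$, six moments and $m=n^\tau$ with $0<\tau<1/2$. Under the same smoothness, Corollary 1 needs four moments and allows $0<\tau<5/6$. Formulas (6) and (7) for $r\ge3$ do not appear in the article of DTZ, and we have not seen them elsewhere.

The individual tools are not new. Lemma 1 rearranges the quadratic-form formula just cited, and its proof is the decomposition of Hoeffding (1948). Comparison with $\tilde\sigma^2$ appears in Hall and Marron (1990) and Müller, Schick and Wefelmeyer (2003). Hao, Niu and Xiao (2021) obtain exact variance formulas with $v/n$ as a separate summand, for circular first-order differences and piecewise constant means. Replacing least squares weights by an equivalent kernel is standard in local polynomial regression (Fan and Gijbels, 1996). Chan (2022) combines a kernel with the coefficients $c_p$ in long-run variance estimation. Our contribution is to combine the exact centering with the kernel approximation, so that leading-order information gives the second-order theorem for every sequence.

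## 5. CONCLUSION

The leading variance $v/n$ of the unified estimator comes from the unit trace and zero row sums of its matrix. Once this term is removed, the second-order constants follow from two polynomial integrals. The results concern a fixed difference sequence, an equally spaced design and a nonrandom bandwidth. They do not cover the data-driven choices of $r$ and $m$ that DTZ study by simulation.

## APPENDIX: TECHNICAL PROOFS

### A.1 Proofs of the Lemmas

*Proof of Lemma 1.* We have

$$Y^TDY-E(Y^TDY)=\sum_i\bigl\{D_{ii}(\varepsilon_i^2-\sigma^2)+2f_i\varepsilon_i\bigr\}+2\sum_{i<j}D_{ij}\varepsilon_i\varepsilon_j.$$

The terms in braces and the products $\varepsilon_i\varepsilon_j$ are pairwise uncorrelated. The variance is therefore

$$\sum_i\bigl\{vD_{ii}^2+4E(\varepsilon^3)D_{ii}f_i+4\sigma^2f_i^2\bigr\}+4\sigma^4\sum_{i<j}D_{ij}^2,$$

and the covariance with $\tilde\sigma^2$ is $n^{-1}\sum_i\{vD_{ii}+2E(\varepsilon^3)f_i\}$. Substitute $D_{ii}=1/n+a_i$ and use $\sum_ia_i=\sum_if_i=0$. ∎

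*Proof of Lemma 2.* Since $n-rk=n\{1+O(\delta)\}$, we have $N=nm\{1+O(\delta)\}$ and $w_k=m^{-1}\{1+O(\delta)\}$. Riemann sums give $\mu_2=1/3+O(\delta)$ and $\mu_4=1/5+O(\delta)$. Substitution in (2) gives the formula for $b_k$, and summing that formula gives the last assertion. ∎

*Proof of Lemma 3.* Put $t=p/q\le1$ and $u=\ell/(pm)$. Terms with $u>1$ vanish. The others are the values of a fixed polynomial on a grid in $(0,1]$, with mesh $L/(pm)$ in the first sum and $1/(pm)$ in the second. Each sum is thus the integral of that polynomial divided by the mesh, plus $O(1)$.

On $[0,1]$ we have $\int K=1$ and $\int u^2K=0$, while $\int T=3/16$, $\int uT=0$ and $\int u^3T=-3/140$. Hence

$$\int_0^1K(u)K(tu)\,du=\frac94,\qquad\int_0^1T(u)T(tu)\,du=\frac3{112}(7-t^3).\qquad∎$$

### A.2 Proof of Theorem 1

*Bias.* Let $\Delta_{ik}=\sum_jd_jg(x_{i+jk})$, and let $\beta_k$ be the average of $\Delta_{ik}^2$ over $1\le i\le n-rk$. Then $Es_k=\sigma^2+\beta_k$, so by (3) the bias is $\sum_kb_kw_k\beta_k$. By Lemma 2, $\sum_k|b_k|w_k=O(1)$.

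In case (ii), Taylor's formula gives $\Delta_{ik}=O(k^\nu/n^\nu)$, and $\Delta_{ik}=0$ for polynomials of degree below $\nu$. This proves (ii).

In case (i), it gives $\Delta_{ik}=(k/n)g'(x_i)\sum_jjd_j+O(k^2/n^2)$. The average of the bounded numbers $g'(x_i)^2$ over $i\le n-rk$ differs from their average over $i\le n$ by $O(k/n)$. Thus

$$\beta_k=J_nk^2/n^2+O(k^3/n^3),$$

where $J_n$ does not depend on $k$, and there is no remainder if $g$ is linear. By (3) the first term contributes nothing to the bias. This proves (i).

*Entries of $D$.* For (iii) we evaluate the terms of (5). Take $n>2rm$, and call $i$ *interior* if $rm<i\le n-rm$. Let $I_{ijk}$ be the indicator of $jk<i\le n-(r-j)k$, that is, of $t=i-jk$ being in the range of summation in (4). For interior $i$ all these indicators equal one. From (4), for $\ell\ge1$,

$$ND_{i,i+\ell}=\sum_{pk=\ell}b_k\sum_{j=0}^{r-p}d_jd_{j+p}I_{ijk},\qquad ND_{ii}=\sum_{k=1}^mb_k\sum_{j=0}^rd_j^2I_{ijk}, \tag{9}$$

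where $1\le p\le r$ and $1\le k\le m$. The first expression has at most $r^2$ terms, so it is $O(1)$. It vanishes for $\ell>rm$.

*Off-diagonal term.* For interior $i$ and $1\le\ell\le rm$, (9) and Lemma 2 give

$$ND_{i,i+\ell}=\sum_{p\le r,\ p\mid\ell}c_pK\Bigl(\frac\ell{pm}\Bigr)+O(\delta).$$

Square and sum over $\ell$. The pair $(p,q)$ occurs when $\operatorname{lcm}(p,q)$ divides $\ell$, so Lemma 3 and $m\delta\ge1$ yield

$$4N^2\sum_{\ell\ge1}D_{i,i+\ell}^2=m\{A_1+O(\delta)\}. \tag{10}$$

For each of the other $2rm$ rows the left side is $O(m)$. Summing over the rows,

$$4\sum_{i<j}D_{ij}^2=\frac{A_1+O(\delta)}{nm}. \tag{11}$$

*Diagonal term.* Write $ND_{ii}=\sum_kb_k-e_i$. By (9), $e_i=0$ for interior $i$. For $i\le rm$, Lemma 2 gives

$$e_i=\sum_{p=1}^rd_p^2\sum_{i/p\le k\le m}b_k=m\Bigl\{\sum_{p=1}^rd_p^2\,T\Bigl(\frac i{pm}\Bigr)+O(\delta)\Bigr\}.$$

The same formula with $d_{r-p}$ in place of $d_p$ gives $e_{n+1-i}$. Hence $\sum_i|e_i|=O(m^2)$, and $\sum_ie_i^2=m^3\{A_2+O(\delta)\}$ by Lemma 3. The vector $a$ is $-e/N$ centered at its mean, so

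$$\|a\|^2=\frac1{N^2}\Bigl\{\sum_ie_i^2-\frac1n\Bigl(\sum_ie_i\Bigr)^2\Bigr\}=\frac m{n^2}\{A_2+O(\delta)\}. \tag{12}$$

*Terms involving $g$.* Since $D\mathbf 1=0$, we have $f_i=\sum_{j\ne i}D_{ij}\{g(x_j)-g(x_i)\}$. At most $2rm$ terms are nonzero, and each is $O(N^{-1}m/n)$ by the Lipschitz condition. Thus $f_i=O(m/n^2)$. Using $\sum_if_i=0$,

$$\|f\|^2=O(m^2/n^3),\qquad a^Tf=-e^Tf/N=O(m^2/n^3). \tag{13}$$

Inserting (11)–(13) in (5) gives (8), with remainder $O(\delta^2/n)=O\{1/(nm^2)+m^2/n^3\}$.

*Positivity.* All terms of (7) are nonnegative, and the term $p=q=r$ is positive. For $A_1$, keep in (10) only the lags $\ell=rk$ with $(1-1/r)m<k\le m$. At these lags only $p=r$ contributes to (9), so $ND_{i,i+\ell}=d_0d_rb_k$. Dividing by $m$ and passing to the limit gives

$$A_1\ge4d_0^2d_r^2\int_{1-1/r}^1K(u)^2\,du>0.\qquad∎$$

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* Under either condition the squared bias is $o(1/n)$, so the MSE statement follows from (8). By the covariance identity in Lemma 1,

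$$E(\hat\sigma^2-\tilde\sigma^2)^2=\operatorname{MSE}(\hat\sigma^2)-v/n=o(1/n).$$

Now apply the central limit theorem to the i.i.d. average $\tilde\sigma^2$. ∎

*Proof of Corollary 2.* Put $\rho=m/m_{\rm opt}$. Since $A_1\sigma^4$ and $A_2v$ are positive, (8) gives

$$n^{3/2}\{\operatorname{MSE}(\hat\sigma^2)-v/n\}=C(\rho+\rho^{-1})\{1+O(\delta)\}+n^{3/2}\operatorname{bias}^2(\hat\sigma^2).$$

The lower limit is at least $2C$, and convergence to $2C$ forces $\rho\to1$. Conversely, if $\rho\to1$, the squared bias is $O(n^{-2})$ by Theorem 1(ii) with $\nu=1$, so the limit is $2C$. For normal errors, $v=2\sigma^4$. ∎
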